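# A Short Proof of the Para-Gaussian Expansion: Centring and the Binomial Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Nica and Ortmann found that a random neural network layer of width $n$ has a Gaussian characteristic function up to an explicit quartic correction of size $1/n$ and an error $O(n^{-2})$. Existing derivations go through the central limit theorem, a cumulant expansion, or moment estimates for a random covariance matrix. We give a complete proof that uses only a second-order Taylor expansion of $e^{-x}$ and the binomial theorem. It requires six moments of the activations, which we show to be necessary. We also correct the independence clause of the original statement, and use the same calculation to reach every fixed depth.

## 1 Introduction

Wide neural networks are usually studied by comparison with their Gaussian limit. At finite width $n$ this comparison misses terms of size $1/n$, which build up from layer to layer [Yai20, RYH22, Han22]. The main theorem of Nica and Ortmann [NO24, Theorem 2] identifies the term created by one layer. They call the resulting laws *para-Gaussian*.

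However, their argument is a sketch: it replaces a random covariance matrix by its central limit approximation and omits the error bounds. Complete arguments for expansions of this kind come from classical Edgeworth theory [Fel71, CCMO23, NO25] or from estimates on the fluctuations of that matrix [Han22, Cel26, NO26].

In this article, we show that the theorem follows from a short calculation with one non-negative random variable. The statement and a comparison with earlier proofs are in Section 2. **The entire proof is Appendix A.1, and it uses no other result of this article.** The remaining sections are supplements. Section 3 gives an explicit error bound and shows that the moment assumption cannot be weakened. Section 4 treats dependence between neurons and deeper layers.

## 2 Para-Gaussian Layers

Let $I$ be any index set, representing the inputs to the network. Vectors $\lambda\in\mathbb R^I$ always have finite support. We abbreviate

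$$
K[\lambda]=\sum_{\alpha,\beta}K(\alpha,\beta)\lambda_\alpha\lambda_\beta,\qquad
C[\lambda]=\sum_{\alpha,\beta,\gamma,\delta}C(\alpha,\beta;\gamma,\delta)\lambda_\alpha\lambda_\beta\lambda_\gamma\lambda_\delta .
$$

**Definition 1** ([NO24])**.** A random vector $y\in\mathbb R^I$, depending on $n$, is ***para-Gaussian*** with kernels $K$ and $C$ if $K$ is symmetric and positive semi-definite and, for each fixed $\lambda$, as $n\to\infty$,

$$
\mathbb E\,e^{\imath\langle\lambda,y\rangle}=e^{-K[\lambda]/2}\left(1+\frac{C[\lambda]}{8n}+O(n^{-2})\right).\tag{1}
$$

We have restored the factor $\imath=\sqrt{-1}$, which is missing from the definition in [NO24] but present in the proof there. We allow singular $K$, as happens when two inputs coincide.

**Theorem 2.** *Let $z\in\mathbb R^I$ be a random vector and $\varphi:\mathbb R\to\mathbb R$ a measurable function with*

$$
\mathbb E\,\varphi(z_\alpha)^6<\infty\quad\text{for all }\alpha\in I.\tag{2}
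$$

*Take iid copies $z_{\cdot,1},\dots,z_{\cdot,n}$ of $z$ and, independently of them, iid standard Gaussians $W_{ij}$. Put*

$$
z'_{\alpha,i}=\frac1{\sqrt n}\sum_{j=1}^nW_{ij}\,\varphi(z_{\alpha,j}),\qquad 1\le i\le n.\tag{3}
$$

*Then the outputs $z'_{\cdot,1},\dots,z'_{\cdot,n}$ are iid conditionally on the previous layer. Their common unconditional law is para-Gaussian, with kernels*

$$
\begin{aligned}
K'(\alpha,\beta)&=\mathbb E[\varphi(z_\alpha)\varphi(z_\beta)],\\
C'(\alpha,\beta;\gamma,\delta)&=\mathbb E[\varphi(z_\alpha)\varphi(z_\beta)\varphi(z_\gamma)\varphi(z_\delta)]-K'(\alpha,\beta)K'(\gamma,\delta).
\end{aligned}
$$

This differs from the printed statement of [NO24] in two places. In both, the printed statement is false if read literally.

* **Moments.** The original assumes that $z$ has all exponential moments and leaves the growth of $\varphi$ unspecified. That assumption implies (2) for every $\varphi$ of at most exponential growth. For arbitrary $\varphi$, the expansion holds *if and only if* (2) does (Proposition 4). Theorem 2 therefore covers every case in which the expansion is true.
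* **Independence.** The original calls the outputs iid, without conditioning. For $n\ge2$ this holds *if and only if* $C'\equiv0$ (Proposition 5). It already fails for the ReLU with Gaussian input.

The idea of the proof fits in one line. Let $X=\frac12\langle\lambda,\varphi(z)\rangle^2$, with $\varphi$ applied entrywise, and let $m$ and $v$ be its mean and variance. Then

$$
\mathbb E\,e^{\imath\langle\lambda,z'_{\cdot,i}\rangle}
=e^{-m}\Big(\mathbb E\,e^{-(X-m)/n}\Big)^n
=e^{-m}\Big(1+\frac v{2n^2}+O(n^{-3})\Big)^n
=e^{-m}\Big(1+\frac v{2n}+O(n^{-2})\Big).
$$

The ingredients are standard. We take the opening step from each of the two known approaches, and the rest of each then becomes unnecessary.

The first approach conditions on the previous layer, as we do, and then expands in the fluctuation of the conditional covariance. This is the method of [NO24] and, with full error control, of Hanin [Han22]. Celli [Cel26] and Nica and Ortmann [NO26] use Hanin's estimates to obtain stronger conclusions, in total variation, for deep networks with invertible kernels. Even when cut down to Theorem 2, this approach needs a third-order expansion, the third moment of an average of $n$ terms, and a further moment bound on that average for the remainder. We factorise before expanding, so we never estimate a random sum.

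The second approach is the textbook Edgeworth argument [Fel71, Chapter XVI]; see [Ant19, CCMO23, NO25] for such expansions in shallow networks. It factorises over the $n$ summands, as we do, and is the closest to our proof. It then takes the logarithm of the characteristic function, expands through fifth order in $n^{-1/2}$, converts moments to cumulants, and exponentiates again. Here, integrating out the weights leaves a real expansion of second order in $1/n$. Centring $X$ extracts the Gaussian factor exactly. The base of the $n$-th power is then $1+O(n^{-2})$, so two binomial terms suffice and no logarithm or cumulant appears.

## 3 A Single Neuron: Error Bounds and Sixth Moments

Keeping track of constants gives a bound at every width. We allow complex variables for use in Section 4. For real $X$, estimates of this type occur in the approximation theory of semigroups [GKT18].

**Lemma 3.** *Let $X$ be a complex random variable with $\operatorname{Re}X\ge0$ and $\mathbb E|X|^3<\infty$. Put $m=\mathbb EX$, $Y=X-m$ and $v=\mathbb EY^2$. For every $n\ge1$,*

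$$
\left|\big(\mathbb E\,e^{-X/n}\big)^n-e^{-m}\Big(1+\frac v{2n}\Big)\right|\le\frac1{n^2}\left(\frac{\mathbb E|Y|^3}6+\frac{(\mathbb E|Y|^2)^2}8\right).
$$

*Proof.* Put $a=\mathbb Ee^{-X/n}$ and $b=e^{-m/n}$. All derivatives of $e^{-x}$ have modulus at most $1$ on the half-plane $\operatorname{Re}x\ge0$. Taylor expansion about $m/n$ therefore gives

$$
|a-b|\le\frac{\mathbb E|Y|^2}{2n^2},\qquad\Big|a-b-\frac{bv}{2n^2}\Big|\le\frac{\mathbb E|Y|^3}{6n^3}.
$$

Both $a$ and $b$ lie in the closed unit disc, where $|(x^n)''|\le n^2$. Hence

$$
|a^n-b^n-nb^{n-1}(a-b)|\le\frac{n^2}2|a-b|^2\le\frac{(\mathbb E|Y|^2)^2}{8n^2}.
$$

Replacing $a-b$ by $bv/(2n^2)$ on the left costs at most $\mathbb E|Y|^3/(6n^2)$. $\square$

For example, take one standard Gaussian input and the ReLU $\varphi(x)=\sqrt2\,x_+$. The first three moments of $\varphi(z)^2$ are $1,6,60$. Thus $C'=5$ and $\mathbb E|\varphi(z)^2-1|^3\le\mathbb E(\varphi(z)^2-1)^3+2=46$. Lemma 3 with $X=\frac12\lambda^2\varphi(z)^2$ gives, for all $n$ and $\lambda$,

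$$
\left|\mathbb E\,e^{\imath\lambda z'}-e^{-\lambda^2/2}\Big(1+\frac{5\lambda^4}{8n}\Big)\right|\le\frac{\lambda^6+\lambda^8/5}{n^2}.
$$

The next result, proved in Appendix A.2, is the converse of Theorem 2.

**Proposition 4.** *In place of (2), assume only that $\mathbb E\varphi(z_\alpha)^4<\infty$ for all $\alpha$, so that $K'$ and $C'$ are defined. If the outputs satisfy (1) with these kernels, then (2) holds.*

In particular, let $z$ be standard Gaussian and $\varphi(x)=e^{x^2/10}$. Then $z$ has all exponential moments and both kernels are finite. But $\mathbb E\varphi(z)^6=\infty$, so (1) fails.

## 4 Several Neurons: Dependence and Depth

Given the previous layer, the outputs are iid centred Gaussians with covariance

$$
\Sigma=\frac1n\sum_{j=1}^n\varphi(z_{\cdot,j})\varphi(z_{\cdot,j})^T.\tag{4}
$$

Sharing this random matrix makes them dependent, as is well known [Yai20, Han22, NO26].

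**Proposition 5.** *In Theorem 2 with $n\ge2$, the outputs are independent if and only if $C'\equiv0$.*

*Proof.* By conditional independence,

$$
\operatorname{Cov}\big(z'_{\alpha,1}z'_{\beta,1},\,z'_{\gamma,2}z'_{\delta,2}\big)=\operatorname{Cov}\big(\Sigma(\alpha,\beta),\Sigma(\gamma,\delta)\big)=\frac1nC'(\alpha,\beta;\gamma,\delta).
$$

So independence forces $C'\equiv0$. Conversely, if $C'\equiv0$, each entry of $\Sigma$ is almost surely constant. The conditional product law is then also the unconditional law. $\square$

### 4.1 Iterating Through the Layers

In [NO24], independence serves to iterate the theorem. We now obtain the conclusion for all layers without it.

Let $I$ be finite, and let $\mathcal S$ be the space of symmetric $I\times I$ matrices with the trace inner product. We view a kernel $C$ as a symmetric operator on $\mathcal S$, so that $C[\lambda]=\langle\lambda\lambda^T,C(\lambda\lambda^T)\rangle$. For a function $F$ on $\mathcal S$, write $\Delta_CF=\operatorname{tr}(C\nabla^2F)$, applied entrywise if $F$ is matrix-valued. Let $M(S)$ and $V(S)$ denote the kernels $K'$ and $C'$ obtained when $z\sim N(0,S)$.

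Start from $K^1=K'$, $B^1=0$ and $C^1=C'$. With $J_\ell$ the derivative of $M$ at $K^\ell$, define

$$
K^{\ell+1}=M(K^\ell),\qquad B^{\ell+1}=J_\ell B^\ell+\tfrac12\Delta_{C^\ell}M(K^\ell),\qquad C^{\ell+1}=V(K^\ell)+J_\ell C^\ell J_\ell^T.\tag{5}
$$

**Theorem 6.** *In the setting of Theorem 2, let $I$ be finite and let $|\varphi(x)|\le ce^{c|x|}$ for some $c$. Apply (3) a fixed number $L$ of times, with independent weights. If $K^1,\dots,K^L$ are invertible, then each neuron of layer $L$ satisfies (1) with kernels $K^L+B^L/n$ and $C^L$.*

Such recursions are due to Yaida [Yai20], with rigorous versions in [Han22, NO26]. Our contribution is the proof in Appendix A.3, which uses Lemma 3 in place of cumulant estimates for deep networks.

In the ReLU example, $M(S)=S$ and $V(S)=5S^2$, so $C^L=5L$. Treating the neurons as independent would drop the term $J_\ell C^\ell J_\ell^T$ and miss this growth with depth.

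## 5 Conclusion

The para-Gaussian correction is the second term of a binomial expansion, and its coefficient is the variance of one squared projection of the activations. This observation proves the one-layer theorem under a necessary and sufficient moment condition. The same calculation propagates the expansion through any fixed number of layers. We have not addressed depth growing with $n$.

## A Proofs

### A.1 Proof of Theorem 2

Given the previous layer, each output is the same linear function of its own row of $W$. The outputs are therefore conditionally iid, and in particular identically distributed.

Fix $\lambda$ and put

$$
X=\tfrac12\langle\lambda,\varphi(z)\rangle^2\ge0,\qquad m=\mathbb EX,\qquad Y=X-m,\qquad v=\mathbb EY^2.
$$

By (2), $\mathbb E|Y|^3<\infty$. Multiplying out gives $m=\frac12K'[\lambda]$ and $v=\frac14C'[\lambda]$. In particular, the symmetric kernel $K'$ is positive semi-definite.

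Let $X_j$ be the copy of $X$ formed from $z_{\cdot,j}$. Given the previous layer, $\langle\lambda,z'_{\cdot,i}\rangle$ is a centred Gaussian with variance $\frac2n\sum_jX_j$. Since the $X_j$ are iid,

$$
\mathbb E\,e^{\imath\langle\lambda,z'_{\cdot,i}\rangle}=\mathbb E\,e^{-(X_1+\dots+X_n)/n}=\big(\mathbb E\,e^{-X/n}\big)^n=e^{-m}\big(\mathbb E\,e^{-Y/n}\big)^n.\tag{6}
$$

As $-Y/n\le m$, Taylor's theorem gives

$$
\Big|e^{-Y/n}-1+\frac Yn-\frac{Y^2}{2n^2}\Big|\le\frac{e^m|Y|^3}{6n^3}.
$$

Taking expectations, $\mathbb Ee^{-Y/n}=1+\varepsilon$ with $\varepsilon=v/(2n^2)+O(n^{-3})$. Since $\binom nk\le n^k$ and $n\varepsilon\to0$, the binomial theorem gives

$$
(1+\varepsilon)^n=1+n\varepsilon+O(n^2\varepsilon^2)=1+\frac{C'[\lambda]}{8n}+O(n^{-2}).
$$

Substituting into (6) proves (1). $\blacksquare$

### A.2 Proof of Proposition 4

Take $\lambda$ to be the $\alpha$-th unit vector, so that $X=\frac12\varphi(z_\alpha)^2$. Identity (6) does not use sixth moments. Combining it with (1) and taking $n$-th roots,

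$$
\mathbb E\,e^{-X/n}=e^{-m/n}\Big(1+\frac v{2n^2}+O(n^{-3})\Big)=1-\frac{\mathbb EX}n+\frac{\mathbb EX^2}{2n^2}+O(n^{-3}).
$$

Thus $n^3\,\mathbb Eh(X/n)$ is bounded, where $h(x)=1-x+x^2/2-e^{-x}$. By Taylor's theorem, $h\ge0$ on $[0,\infty)$ and $n^3h(X/n)\to X^3/6$. Fatou's lemma gives $\mathbb EX^3<\infty$. $\square$

### A.3 Proof of Theorem 6

Let $\Sigma^\ell$ be the conditional covariance (4) of layer $\ell$. We show by induction on $\ell\le L$ that

$$
\mathbb EF(\Sigma^\ell)=F(K^\ell)+\frac1n\Big(\langle B^\ell,\nabla F\rangle+\tfrac12\Delta_{C^\ell}F\Big)(K^\ell)+O(n^{-2})\tag{7}
$$

for every bounded measurable $F:\mathcal S\to\mathbb R$ that is smooth near $K^\ell$.

*Localisation.* It suffices to prove (7) for $F\in C_c^\infty(\mathcal S)$. Indeed, let $\chi\in C_c^\infty(\mathcal S)$ take values in $[0,1]$ and equal $1$ near $K^\ell$. Then (7) for $\chi$ says that $\mathbb E[1-\chi(\Sigma^\ell)]=O(n^{-2})$. So a general $F$ can be replaced by $\chi F$, which is smooth if $\chi$ has small enough support. The same estimate gives $\mathbb P(\Sigma^\ell\notin U)=O(n^{-2})$ for every neighbourhood $U$ of $K^\ell$.

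*One layer.* Let $\bar\xi$ be the average of $n$ iid copies of a random matrix $\xi\in\mathcal S$ with mean $\mu$, covariance operator $Q$ and $\mathbb E\|\xi\|^3<\infty$. For $A\in\mathcal S$, Lemma 3 with $X=-\imath\langle A,\xi\rangle$ gives

$$
\mathbb E\,e^{\imath\langle A,\bar\xi\rangle}=e^{\imath\langle A,\mu\rangle}\Big(1-\frac{\langle A,QA\rangle}{2n}\Big)+O\Big(\frac{\|A\|^3+\|A\|^4}{n^2}\Big).
$$

Any $F\in C_c^\infty(\mathcal S)$ can be written as $F(S)=\int\widehat F(A)e^{\imath\langle A,S\rangle}\,dA$ with $\widehat F$ rapidly decreasing. Integrating against $\widehat F$ yields the classical second-order delta method formula

$$
\mathbb EF(\bar\xi)=F(\mu)+\frac1{2n}\Delta_QF(\mu)+O(n^{-2}).\tag{8}
$$

The constant depends only on $F$ and an upper bound for $\mathbb E\|\xi\|^3$. With $\xi=\varphi(z)\varphi(z)^T$, this is (7) for $\ell=1$.

*Induction step.* Let $U$ be a closed ball around $K^\ell$ consisting of positive-definite matrices. The growth bound on $\varphi$ lets us differentiate the Gaussian density under the integral sign, so $M$ and $V$ are smooth near $U$. It also bounds $\mathbb E\|\varphi(z)\|^6$ for $z\sim N(0,S)$, uniformly over $S\in U$.

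Given $\Sigma^\ell$, the neurons of layer $\ell$ are iid $N(0,\Sigma^\ell)$. Let $F\in C_c^\infty(\mathcal S)$. Apply (8) conditionally on the event $\{\Sigma^\ell\in U\}$, whose complement has probability $O(n^{-2})$. This gives

$$
\mathbb EF(\Sigma^{\ell+1})=\mathbb E\Big[1_U(\Sigma^\ell)\,F(M(\Sigma^\ell))\Big]+\frac1{2n}\mathbb E\Big[1_U(\Sigma^\ell)\,(\Delta_{V(\Sigma^\ell)}F)(M(\Sigma^\ell))\Big]+O(n^{-2}).
$$

The induction hypothesis (7) applies to both expectations. The second equals $\Delta_{V(K^\ell)}F(K^{\ell+1})+O(n^{-1})$. For the first, the chain rule at $K^\ell$ gives

$$
\langle B^\ell,\nabla(F\circ M)\rangle=\langle J_\ell B^\ell,\nabla F\rangle,\qquad
\Delta_{C^\ell}(F\circ M)=\Delta_{J_\ell C^\ell J_\ell^T}F+\langle\Delta_{C^\ell}M,\nabla F\rangle,
$$

with the derivatives of $F$ evaluated at $K^{\ell+1}$. Collecting terms according to (5) proves (7) for $\ell+1$.

*The characteristic function.* Take $F(S)=e^{-S[\lambda]/2}$ for positive semi-definite $S$, and $F(S)=0$ otherwise. A neuron of layer $L$ has characteristic function $\mathbb EF(\Sigma^L)$. By (7), this equals

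$$
e^{-K^L[\lambda]/2}\Big(1-\frac{B^L[\lambda]}{2n}+\frac{C^L[\lambda]}{8n}+O(n^{-2})\Big)
=e^{-(K^L+B^L/n)[\lambda]/2}\Big(1+\frac{C^L[\lambda]}{8n}+O(n^{-2})\Big).\qquad\square
$$

## References

[Ant19] Joseph M. Antognini. Finite size corrections for neural network Gaussian processes. arXiv:1908.10030, 2019.

[CCMO23] Luís Carvalho, João Lopes Costa, José Mourão, and Gonçalo Oliveira. Wide neural networks: From non-gaussian random fields at initialization to the NTK geometry of training. arXiv:2304.03385, 2023.

[Cel26] Lucia Celli. Optimal non-asymptotic Edgeworth expansions for multivariate neural network outputs. arXiv:2605.24072, 2026.

[Fel71] William Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[GKT18] A. Gomilko, S. Kosowicz, and Yu. Tomilov. A general approach to approximation theory of operator semigroups. arXiv:1801.06749, 2018.

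[Han22] Boris Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058, 2022.

[NO24] Mihai Nica and Janosch Ortmann. Improving the Gaussian approximation in neural networks: Para-Gaussians and Edgeworth expansions. *NeurIPS 2024 Workshops: M3L*, 2024.

[NO25] Mihai Nica and Janosch Ortmann. A Gaussian integral formula for the Hermite polynomials: Combinatorics, asymptotics and applications. arXiv:2508.13910, 2025.

[NO26] Mihai Nica and Janosch Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.

[RYH22] Daniel A. Roberts, Sho Yaida, and Boris Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.

[Yai20] Sho Yaida. Non-Gaussian processes and neural networks at finite widths. In *Mathematical and Scientific Machine Learning*, PMLR 107, pages 165–192, 2020.
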